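# ON HÖLDERIAN ERROR BOUNDS AND NEWTON-TYPE METHODS FOR GENERIC FAMILIES OF GENERALIZED NASH EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Izmailov and Solodov obtained a Lipschitzian error bound for the Karush–Kuhn–Tucker (KKT) system of a generalized Nash equilibrium problem (GNEP) under a full row rank condition. When the game depends on parameters, such a bound can fail for some of their values, in a way that no small perturbation removes. We extend their theorem to a scale of conditions of orders $k=0,1,\ldots$, giving error bounds with exponents $1/(k+1)$; the rank condition implies the condition of order zero. Our main result shows how rarely these conditions fail. Take any $k$-parameter family of games whose derivatives up to order $k+2$ are locally Lipschitz-continuous, and add polynomials of degree at most $3k+2$ to the objectives and to the nonaffine constraints. For almost every choice of the polynomials, *every* game of the family has a local error bound with exponent $1/(k+1)$ at *every* KKT point, and the bound is Lipschitzian except at $k$ or fewer primal points. No constraint qualification, strict complementarity or convexity is assumed. The exponent does not depend on the numbers of players, variables or constraints, and it is the best possible. As an application, we obtain local superlinear convergence of a Newton-type method with higher-order models, whose subproblems are in general nonconvex.

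## 1 Introduction

We deal with the generalized Nash equilibrium problem (GNEP) with $N$ players and shared constraints, in which player $j$ solves

$$
\text{minimize}_{x^j}\ \ f_j(x)\quad\text{subject to}\quad g(x)\le 0. \tag{1.1}
$$

Here $x=(x^1,\ldots,x^N)\in\mathbb R^n$, $f_j:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$. Put $\mu=(\mu^1,\ldots,\mu^N)$, $u=(x,\mu)$, and

$$
F(u)=\left(\frac{\partial f_j}{\partial x^j}(x)+\left(\frac{\partial g}{\partial x^j}(x)\right)^{\rm T}\mu^j\right)_{j=1}^N .
$$

The joint Karush–Kuhn–Tucker (KKT) system of the players is

$$
F(u)=0,\quad g(x)\le0,\quad \mu^j\ge0,\quad \langle\mu^j,g(x)\rangle=0,\quad j=1,\ldots,N. \tag{1.2}
$$

Its solution set $\bar U$ is the zero set of the natural residual

$$
\Phi(u)=\big(F(u),\ \min\{\mu^1,-g(x)\},\ \ldots,\ \min\{\mu^N,-g(x)\}\big).
$$

When the players' problems are convex, the primal parts of points in $\bar U$ are equilibria [6].

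For $\bar u=(\bar x,\bar\mu)\in\bar U$, let $A=\{i\mid g_i(\bar x)=0\}$ and $A^j_+=\{i\mid\bar\mu^j_i>0\}$. We say that the *rank condition* holds if the Jacobian of $(F,g_A)$ with respect to $(x,\mu^1_{A^1_+},\ldots,\mu^N_{A^N_+})$ has full row rank at $\bar u$. Izmailov and Solodov [14, Theorem 3.1] proved that it implies

$$
{\rm dist}(u,\bar U)=O(\|\Phi(u)\|)\quad\text{as } u\to\bar u. \tag{1.3}
$$

Related Lipschitzian results include the error bound of [4], the piecewise and constant rank conditions of [7], and the directional criteria for general disjunctive systems in [9, 1, 2]. Lipschitzian stability properties of games are characterized in [21], and generic nondegeneracy of a single game is established in [3]. However, no sufficient condition for (1.3) can help where (1.3) is false. Such points cannot be avoided once the game depends on even one parameter, such as time or a tariff (Example 3.1).

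Less is known about those points. For analytic data there is a Hölderian bound with an unspecified exponent [19]. For polynomial data the exponent can be made explicit [18], but it decreases exponentially with the numbers of variables and constraints. Fixed exponents follow from 2-regularity [13] or pseudo-regularity [8], which must be assumed at the solution in question. Generic degeneracies are classified in [15] for optimization problems with one parameter. Finally, the theory of finite determinacy [22] treats isolated singularities of unstructured mappings. It does not apply directly to (1.2), which is affine in $\mu$ and may have continua of singular multipliers.

We attach to each primal point $\bar x$ an order of degeneracy ${\rm ord}(\bar x)\in\{0,1,\ldots,\infty\}$. When it is finite,

$$
{\rm dist}(u,\bar U)=O\big(\|\Phi(u)\|^{1/(1+{\rm ord}(\bar x))}\big)
$$

near each solution with primal part $\bar x$. This comes from Theorem 3.1, which contains [14, Theorem 3.1]. The main result, Theorem 3.2, concerns sufficiently smooth $k$-parameter families. After almost every polynomial perturbation of the objectives and the nonaffine constraints, each game of the family satisfies

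$$
\sum_{\bar x\in\mathbb R^n}{\rm ord}(\bar x)\le k .
$$

The resulting exponent $1/(k+1)$ is optimal, already for two players with one shared linear constraint and a locally strongly monotone pseudo-gradient. To our knowledge, the sharp exponent for generic families with an arbitrary number of parameters has not been determined before.

Several of our tools are borrowed. The condition of order $k$ is modelled on Kuo's condition for sufficiency of jets [16] and is related to those in [8]. The treatment of multipliers by Hoffman's lemma is familiar from optimization [10]. Differentiating a family of almost critical points is the idea behind the generalized Sard theorems of [17, 12]. The new step is to extract $k+1$ independent conditions from such a family, using only perturbations of the game's own data (Lemma 3.1).

Section 2 proves an error bound for general systems with complementarities. Section 3 applies it to GNEP and contains the main result. Section 4 is devoted to Newton-type methods.

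All norms are Euclidean. We use Hoffman's lemma [11]: the distance to the nonempty solution set of a finite system of linear equations and inequalities is at most a constant times the residual of the system. We also use the following facts on semialgebraic sets; see [5].

**(S1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic multifunction with nonempty values has a semialgebraic selection. Semialgebraic mappings on open sets are continuously differentiable off a closed set of smaller dimension.

**(S2)** ($C^1$ cell decomposition.) Let $W$ be a semialgebraic set of pairs $(b,\omega)$ whose fibers $W(b)$ have dimension at most $e$. Then $\dim W\le e+\dim\{b\mid W(b)\neq\emptyset\}$. Moreover, there are finitely many semialgebraic $C^1$ mappings $\psi$, each defined on a set $C\times(0,1)^{e'}$ with $C$ a $C^1$ submanifold and $e'\le e$, such that each $W(b)$ is the union of the images of the $\psi(b,\cdot)$ with $b\in C$. The mappings $\psi(b,\cdot)$ can be taken to be injective immersions.

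**(S3)** If $\varphi:(0,1)^e\times(0,1)\to\mathbb R$ is bounded and semialgebraic, then $\int\|\partial_v\varphi(v,\tau)\|\,dv$ is bounded uniformly in $\tau$. Indeed, every segment parallel to a coordinate axis splits into a uniformly bounded number of intervals on which $\varphi(\cdot,\tau)$ is monotone.

## 2 A Hölderian error bound for systems with complementarities

Consider the system

$$
\Theta(z)=0,\quad z\in Z=\{z=(x,w)\in\mathcal L\mid w\ge0,\ \ w_aw_b=0\ \ \forall\,(a,b)\in\mathcal C\}. \tag{2.1}
$$

Here $\mathcal L$ is an affine subspace of $\mathbb R^n\times\mathbb R^q$, $\mathcal C$ is a set of index pairs, and $\Theta:\mathbb R^n\times\mathbb R^q\to\mathbb R^\nu$ is affine in $w$ for each fixed $x$. Let $S$ be the solution set, and fix $\bar z=(\bar x,\bar w)\in S$. We assume that $\Theta$ is differentiable near $\bar z$, with $\Theta'$ continuous at $\bar z$. In particular, $\Theta$ is Lipschitz-continuous near $\bar z$.

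For $z\in Z$, define the polyhedron

$$
Z(z)=\{z'\in\mathcal L\mid w'\ge0,\ \ w'_a=0\text{ whenever }w_a=0\}\subset Z. \tag{2.2}
$$

Let $T_0(z)$ be the subspace of directions that are parallel to $\mathcal L$ and keep the zero components of $w$ equal to zero. Only finitely many different sets $Z(z)$ and $T_0(z)$ occur. For $z\in Z$ near $\bar z$, we have $\bar z\in Z(z)$, $z-\bar z\in T_0(z)$ and $T_0(\bar z)\subset T_0(z)$.

Let $T(z)$ be the cone of all $h$ such that $z+\tau h\in Z$ for small $\tau>0$. It is closed and contains $T_0(z)$. Put

$$
\sigma(z)=\min_{\|y\|=1}\ \max\{-\langle y,\Theta'(z)h\rangle\mid h\in T(z),\ \|h\|\le1\}.
$$

If $y$ attains the minimum, then

$$
|\langle y,\Theta'(z)h\rangle|\le\sigma(z)\|h\|\quad\forall\,h\in T_0(z). \tag{2.3}
$$

**Definition 2.1** Let $k\ge0$ be an integer. *Condition* $R(k)$ holds at $\bar z$ if there is $c>0$ such that, for all $z\in Z$ near $\bar z$,

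$$
\|\Theta(z)\|<c\|x-\bar x\|^{k+1}\quad\Longrightarrow\quad\sigma(z)\ge c\|x-\bar x\|^k .
$$

Clearly $R(k)$ implies $R(k+1)$. Condition $R(k)$ fails if and only if for every $\tau>0$ there is $z\in Z$ such that, with $\rho=\|x-\bar x\|$,

$$
\|z-\bar z\|<\tau,\qquad\|\Theta(z)\|<\tau\rho^{k+1},\qquad\sigma(z)<\tau\rho^k. \tag{2.4}
$$

Note that (2.4) forces $\rho>0$.

**Lemma 2.1** *If $R(k)$ holds at $\bar z$, then there is $C>0$ such that, for all $z\in Z$ near $\bar z$,*

$$
{\rm dist}(z,S)\le C\min\left\{\|\Theta(z)\|^{1/(k+1)},\ \frac{\|\Theta(z)\|}{\|x-\bar x\|^k}\right\}. \tag{2.5}
$$

*The second term is omitted when $x=\bar x$.*

**Proof.** Put $\varepsilon=\|\Theta(z)\|$, $\rho=\|x-\bar x\|$ and $c_1=c/2^{k+2}$. We may assume that $0<\varepsilon\le1$.

Suppose first that $\varepsilon\ge c_1\rho^{k+1}$. The system $z'\in Z(z)$, $x'=\bar x$, $\Theta(\bar x,w')=0$ is linear in $z'$. It is solved by $\bar z$, and all its solutions lie in $S$. Its residual at $z$ is $O(\rho+\varepsilon)$. By Hoffman's lemma,

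$$
{\rm dist}(z,S)=O(\rho+\varepsilon)=O(\varepsilon^{1/(k+1)}).
$$

In this case $\varepsilon^{1/(k+1)}=O(\varepsilon/\rho^k)$ if $\rho>0$, and so (2.5) follows.

Suppose now that $\varepsilon<c_1\rho^{k+1}$, and put $\alpha=(c/2)(\rho/2)^k$. Let $z^*$ minimize $\|\Theta(z')\|+\alpha\|z'-z\|$ over $z'\in Z$ with $\|z'-z\|\le\rho/2$. Comparison with $z'=z$ gives

$$
\|\Theta(z^*)\|\le\varepsilon,\qquad\|z^*-z\|\le\varepsilon/\alpha<\rho/2 .
$$

Hence $\|x^*-\bar x\|\ge\rho/2$ and $\|\Theta(z^*)\|<c\|x^*-\bar x\|^{k+1}$. By $R(k)$, we have $\sigma(z^*)\ge2\alpha$.

If $\Theta(z^*)\ne0$, take $y=\Theta(z^*)/\|\Theta(z^*)\|$. There is $h\in T(z^*)$ with $\|h\|\le1$ and $\langle y,\Theta'(z^*)h\rangle\le-2\alpha$. A short step along $h$ is feasible and decreases the objective, which is impossible. Thus $z^*\in S$ and ${\rm dist}(z,S)\le2^{k+1}\varepsilon/(c\rho^k)$. In this case $\varepsilon/\rho^k=O(\varepsilon^{1/(k+1)})$, and (2.5) follows again. ∎

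The next statement gives a test for $R(k)$ by linear algebra. It is the classical infinitesimal criterion of finite determinacy [22], applied on each subspace $T_0(z)$.

**Proposition 2.1** *If $k\ge1$, let $\Theta$ be of class $C^{k+1}$ near $\bar z$. For each subspace $T=T_0(z)$ with $z\in Z$ near $\bar z$, put $\theta(v)=\Theta(\bar z+v)$, $v\in T$. Assume that for every homogeneous polynomial mapping $H:T\to\mathbb R^\nu$ of degree $k$ there are polynomial mappings $a:T\to T$ and $B:T\to\mathbb R^{\nu\times\nu}$ of degree at most $k$ such that*

$$
H(v)=\theta'(v)a(v)+B(v)\theta(v)+o(\|v\|^k). \tag{2.6}
$$

*Then $R(k)$ holds. In particular, $R(0)$ holds if $\Theta'(\bar z)T_0(\bar z)=\mathbb R^\nu$.*

**Proof.** Take $z\in Z\setminus\{\bar z\}$ near $\bar z$. Let $T=T_0(z)$ and $v=z-\bar z\in T$, and let $y$ be a unit vector satisfying (2.3). Consider the finitely many mappings $H(v)=v_i^ke_l$, where the $v_i$ are orthonormal coordinates on $T$ and the $e_l$ are the coordinate vectors of $\mathbb R^\nu$. For one of them, $|\langle y,H(v)\rangle|\ge c_0\|v\|^k$, where $c_0>0$ depends only on $k$ and the dimensions. Multiplying (2.6) by $y$, we obtain

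$$
\sigma(z)+\|\Theta(z)\|\ge c_2\|z-\bar z\|^k\ge c_2\|x-\bar x\|^k
$$

with $c_2>0$ independent of $z$. This gives $R(k)$ with $c=c_2/2$. For $k=0$, condition (2.6) says that $\Theta'(\bar z)T=\mathbb R^\nu$, and every $T$ contains $T_0(\bar z)$. ∎

Relation (2.6) is a finite linear system for the coefficients of $a$ and $B$. So it is again a rank condition, for a larger matrix built from derivatives at $\bar z$.

## 3 Error bounds and upper Hölder stability for GNEP

Split the constraint indices into sets $I$ and $J$ such that $g_I$ is affine. Either set may be empty. The constraints in $I$ will never be perturbed, and they may be arbitrarily degenerate. With slack variables $s\in\mathbb R^m$ and $z=(x,\mu,s)$, put

$$
\begin{gathered}
\Theta(z)=\big(F(x,\mu),\ g_J(x)+s_J\big),\\
Z=\{z\mid\mu\ge0,\ \ s\ge0,\ \ \mu^j_is_i=0\ \ \forall\,i,j,\ \ g_I(x)+s_I=0\}.
\end{gathered}
$$

This is a system of the form (2.1) with $w=(\mu,s)$. Its solutions are the points $(u,-g(x))$ with $u\in\bar U$. We say that $R(k)$ holds at $\bar u$ if it holds at $\bar z=(\bar u,-g(\bar x))$.

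**Theorem 3.1** *Let $\bar u\in\bar U$. Let the $f_j$ and $g$ be twice differentiable near $\bar x$, with second derivatives continuous at $\bar x$. If $R(k)$ holds at $\bar u$, then there is $C>0$ such that, for all $u$ near $\bar u$,*

$$
{\rm dist}(u,\bar U)\le C\min\left\{\|\Phi(u)\|^{1/(k+1)},\ \frac{\|\Phi(u)\|}{\|x-\bar x\|^k}\right\}. \tag{3.1}
$$

*The second term is omitted when $x=\bar x$. The rank condition implies $R(0)$, for which (3.1) is (1.3).*

**Proof.** Put $\varepsilon=\|\Phi(u)\|$. For each $i$, define $\tilde\mu^j_i$ and $\tilde s_i$ as follows.

- If $-g_i(x)>\max_j\mu^j_i$, set $\tilde\mu^j_i=0$ for all $j$, and $\tilde s_i=\max\{0,-g_i(x)\}$.
- Otherwise, set $\tilde\mu^j_i=\max\{0,\mu^j_i\}$ for all $j$, and $\tilde s_i=0$.

In the first case $\mu^j_i$ is a component of $\Phi(u)$ for every $j$. In the second case $-g_i(x)$ is such a component. Moreover, the negative parts of $\mu_i^j$ and of $-g_i(x)$ never exceed $|\min\{\mu^j_i,-g_i(x)\}|$. Hence

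$$
|\tilde\mu^j_i-\mu^j_i|\le\varepsilon,\qquad|\tilde s_i+g_i(x)|\le\varepsilon .
$$

The point $\tilde z=(x,\tilde\mu,\tilde s)$ satisfies the sign and complementarity constraints, and it tends to $\bar z$ as $u\to\bar u$. The polyhedron defined as in (2.2) by the zero components of $(\tilde\mu,\tilde s)$ therefore contains $\bar z$, and it lies in $Z$. By Hoffman's lemma it contains a point $\hat z=(\hat u,\hat s)$ with $\|\hat z-\tilde z\|=O(\varepsilon)$. Consequently, for some $C_0>0$,

$$
\|\hat u-u\|\le C_0\varepsilon,\qquad\|\Theta(\hat z)\|\le C_0\varepsilon,\qquad{\rm dist}(u,\bar U)\le C_0\varepsilon+{\rm dist}(\hat z,S).
$$

Lemma 2.1 now gives the first bound in (3.1). If $\|x-\bar x\|\ge2C_0\varepsilon$, then $\|\hat x-\bar x\|\ge\|x-\bar x\|/2$, and the lemma gives the second bound as well. Otherwise the second bound follows from the first: the two coincide for $k=0$, while for $k\ge1$ the ratio $\varepsilon/\|x-\bar x\|^k$ is bounded away from zero.

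Under the rank condition, the Jacobian of $(F,g+s)$ with respect to $x$, the $\mu^j_{A^j_+}$ and the $s_i$ with $i\notin A$ has full row rank. Solving the corresponding linear system with zero right-hand side in the rows of $g_I+s_I$ shows that $\Theta'(\bar z)$ maps $T_0(\bar z)$ onto the whole space. Proposition 2.1 yields $R(0)$. ∎

**Remark 3.1** It matters that $R(k)$ involves $\|x-\bar x\|$ rather than $\|z-\bar z\|$. Suppose that $g_i(\bar x)=0$ and $g_i'(\bar x)=0$ for some $i\in J$, which amounts to finitely many equations on the data. Then the multipliers of this constraint can be changed freely in the nonnegative orthant, and $\sigma$ vanishes whenever they are not all zero. The version of $R(k)$ with $\|z-\bar z\|$ would then fail for every $k$.

On the other hand, $R(0)$ does not replace the constant rank conditions of [14, 7]. For instance, degenerate linear-quadratic games satisfy (1.3) but need not satisfy $R(0)$.

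**Corollary 3.1** *Under the assumptions of Theorem 3.1, including $R(k)$, let $u$ be close to $\bar u$ and solve (1.2) with $F$ and $g$ replaced by $F-a$ and $g-b$, where $a$ and $b$ are constant vectors. Then ${\rm dist}(u,\bar U)=O(\|(a,b)\|^{1/(k+1)})$.*

**Proof.** We have $F(u)=a$ and $\min\{\mu^j,b-g(x)\}=0$ for all $j$. Hence $\|\Phi(u)\|=O(\|(a,b)\|)$, and (3.1) applies. ∎

We now study how often $R(k)$ fails. Define ${\rm ord}(\bar x)$ as the least $k$ such that $R(k)$ holds at every solution with primal part $\bar x$. It equals zero if there is no such solution, and $\infty$ if there is no such $k$.

Let $\Pi_d$ be the space of tuples $\pi=(P_1,\ldots,P_N,(Q_i)_{i\in J})$ of polynomials on $\mathbb R^n$ of degree at most $d$, and let $D_d=\dim\Pi_d$. For a fixed affine mapping $g_I$, the *game* $\pi$ is (1.1) with $f_j=P_j$ and $g_i=Q_i$, $i\in J$. The set $Z$ does not depend on $\pi$. We write $\Theta(z;\pi)$ and $\sigma(z;\pi)$ to show the dependence on the data.

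**Lemma 3.1** *Fix $g_I$, and let $d\ge k+1$. The set $\mathcal B_k$ of games $\pi\in\Pi_d$ having a point of order greater than $k$ is semialgebraic, and $\dim\mathcal B_k\le D_d-k-1$.*

**Proof.** The set is semialgebraic by (2.4) and (S1). Let $e=\dim\mathcal B_k$. Since $D_d\ge k+1$, we may assume that $e\ge1$. By (S2), there is a semialgebraic $C^1$ immersion $v\mapsto\pi(v)$ of $(0,1)^e$ into $\mathcal B_k$. We first derive a property of its tangent vectors, and then show that this property fails on a subspace of dimension $k+1$, except at the origin.

*Step 1.* By (S1), we can choose semialgebraically a solution $\bar z(v)$ of the game $\pi(v)$ at which $R(k)$ fails. We can also choose semialgebraically points $z(v,\tau)\in Z$, $\tau\in(0,1)$, satisfying (2.4) for this game and this solution. Put $\rho(v,\tau)=\|x(v,\tau)-\bar x(v)\|$. The mapping

$$
\varphi(v,\tau)=\left(z(v,\tau)-\bar z(v),\ \ \rho(v,\tau),\ \ \frac{\Theta(z(v,\tau);\pi(v))}{\tau\rho(v,\tau)^{k+1}}\right)
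$$

is semialgebraic and bounded.

Take a sequence $\tau_l\downarrow0$. By (S3) and Fatou's lemma, $\liminf_l\|\partial_v\varphi(v,\tau_l)\|<\infty$ for almost every $v$. Fix such a $v$ at which $\bar z(\cdot)$ and all the $\varphi(\cdot,\tau_l)$ are differentiable. Pass to a subsequence along which $\partial_v\varphi(v,\tau_l)$ is bounded. Write $z_l=z(v,\tau_l)$, $\rho_l=\rho(v,\tau_l)$ and $\bar x=\bar x(v)$. A dot will denote the derivative at $v$ in an arbitrary fixed direction.

The vectors $\dot z_l$ are bounded. They belong to $T_0(z_l)$, because $z(\cdot,\tau_l)$ takes values in $\mathcal L$, and because a nonnegative function that vanishes at $v$ has zero derivative there. The function $\Theta(z(\cdot,\tau_l);\pi(\cdot))$ equals $\tau_l\rho(\cdot,\tau_l)^{k+1}$ times the last component of $\varphi(\cdot,\tau_l)$. Differentiating it, we obtain

$$
\Theta'(z_l;\pi(v))\dot z_l+\partial_\pi\Theta(z_l;\pi(v))\dot\pi=O(\tau_l\rho_l^k). \tag{3.2}
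$$

Let $y_l=(\xi_l,\eta_l)$ be a unit vector satisfying (2.3) at $z_l$, where $\xi_l=(\xi^1_l,\ldots,\xi^N_l)\in\mathbb R^n$ and $\eta_l\in\mathbb R^{|J|}$. By (2.3) and (2.4), the inner product of $y_l$ with the first term in (3.2) is $O(\tau_l\rho_l^k)$. Its inner product with the second term is $\Lambda_l(\dot\pi)$, where for $\pi'=(P,Q)\in\Pi_d$

$$
\Lambda_l(\pi')=\sum_{j=1}^N\left\langle\xi^j_l,\ \frac{\partial P_j}{\partial x^j}(x_l)+\sum_{i\in J}\mu^j_{l,i}\frac{\partial Q_i}{\partial x^j}(x_l)\right\rangle+\sum_{i\in J}\eta_{l,i}Q_i(x_l).
$$

Therefore every $\pi'$ in the $e$-dimensional tangent space of the immersion at $v$ satisfies

$$
\Lambda_l(\pi')=o(\rho_l^k). \tag{3.3}
$$

*Step 2.* It remains to find a subspace of $\Pi_d$ of dimension $k+1$ in which only zero satisfies (3.3). Passing to a further subsequence, assume that

$$
y_l\to(\xi,\eta),\qquad(x_l-\bar x)/\rho_l\to\delta\neq0,\qquad\|\xi_l\|/\rho_l\to\beta\in[0,\infty].
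$$

If $\beta>0$, assume also that $\xi_l/\|\xi_l\|\to\zeta$, and fix a player $j$ with $\zeta^j\ne0$. Choose $a\in\mathbb R^n$ such that $\langle a,\delta\rangle\ne0$ and, if $\beta>0$, $\langle a^j,\zeta^j\rangle\neq0$. Put $\lambda(x)=\langle a,x-\bar x\rangle$ and $\lambda_l=\lambda(x_l)$. Then $|\lambda_l|$ has exact order $\rho_l$. If $\beta>0$, then $|\langle a^j,\xi^j_l\rangle|$ has exact order $\|\xi_l\|$. If $\xi=0$, then $\eta\ne0$, and we fix $i\in J$ with $\eta_i\ne0$.

In each of the following three cases, the subspace is parametrized by $(c_0,\ldots,c_k)$, and the components of $\pi'$ that are not mentioned are zero. We show that (3.3) fails when $(c_0,\ldots,c_k)\ne0$.

*Case 1: $\xi\ne0$, and so $\beta=\infty$.* Take $P_j=\sum_{r=0}^kc_r\lambda^{r+1}/(r+1)$. Then

$$
\Lambda_l(\pi')=\langle a^j,\xi^j_l\rangle\sum_{r=0}^kc_r\lambda_l^r .
$$

This has exact order $\rho_l^{r_0}$, where $r_0\le k$ is the first index with $c_{r_0}\neq0$.

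*Case 2: $\xi=0$ and $\beta>0$.* Take $Q_i\equiv c_k$ and $P_j=\sum_{r=0}^{k-1}c_r\lambda^{r+1}/(r+1)$. Then

$$
\Lambda_l(\pi')=c_k\eta_{l,i}+\langle a^j,\xi^j_l\rangle\sum_{r=0}^{k-1}c_r\lambda_l^r .
$$

If $c_k\ne0$, this has a nonzero limit. Otherwise its absolute value is eventually at least a positive multiple of $\|\xi_l\|\rho_l^{k-1}$, and hence of $\rho_l^k$.

*Case 3: $\beta=0$, and so $\xi=0$.* Take $Q_i=\sum_{r=0}^kc_r\lambda^r$. Then

$$
\Lambda_l(\pi')=\eta_{l,i}\sum_{r=0}^kc_r\lambda_l^r+\left(\sum_{j=1}^N\mu^j_{l,i}\langle a^j,\xi^j_l\rangle\right)\sum_{r=1}^krc_r\lambda_l^{r-1}.
$$

The multipliers are bounded, so the factor in parentheses is $o(\rho_l)$. With $r_0$ as in Case 1, the first term has exact order $\rho_l^{r_0}$, and the second is $o(\rho_l^{r_0})$.

In all cases the subspace meets the tangent space only at zero. Thus $e+k+1\le D_d$. ∎

To pass from polynomial to smooth games, we use Taylor polynomials at $\bar x$, written in the variable $x-\bar x$. Let $b$ denote the vector of coefficients of $g_I$.

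**Lemma 3.2** *There are sets $W_k(b)\subset\mathbb R^n\times\Pi_{k+2}$, semialgebraic jointly with $b$, such that $\dim W_k(b)\le D_{k+2}-k-1$ for every $b$, and the following holds. For a game of class $C^{k+2}$, we have ${\rm ord}(\bar x)>k$ if and only if $(\bar x,\pi)\in W_k(b)$, where $\pi$ is the Taylor polynomial of order $k+2$ of $(f_1,\ldots,f_N,g_J)$ at $\bar x$.*

**Proof.** Let $W_k(b)$ consist of the pairs $(\bar x,\pi)$ such that $\bar x$ has order greater than $k$ in the game $\pi(\cdot-\bar x)$. Semialgebraicity follows from (2.4) and (S1).

Replace the data of a game by their Taylor polynomials of order $k+2$ at $\bar x$. The solutions with primal part $\bar x$ do not change. Uniformly for bounded $\mu$, the mapping $\Theta$ changes by $o(\|x-\bar x\|^{k+1})$, while $\Theta'$, and hence $\sigma$, changes by $o(\|x-\bar x\|^k)$. By (2.4), the validity of $R(k)$ is not affected. This proves the stated equivalence.

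To estimate the dimension, fix $b$, put $d=n+k+2$, and let

$$
W=\{(\bar x,\pi)\in\mathbb R^n\times\Pi_d\mid{\rm ord}(\bar x)>k\text{ in the game }\pi\}.
$$

By the first part of the proof, expansion of $\pi$ at $\bar x$ is a semialgebraic bijection of $W$ onto $W_k(b)\times\mathbb R^{D_d-D_{k+2}}$. It therefore suffices to show that $\dim W\le D_d-k-1$.

The part of $W$ lying over games with finite fibers has dimension at most $\dim\mathcal B_k\le D_d-k-1$.

Suppose that the fiber over $\pi$ is infinite. It then contains a semialgebraic arc. By (S1), along a subarc we can select continuously solutions at which $R(k)$ fails. Hence there are such solutions $\bar z_l\to\bar z$, with $\bar z$ a solution and $\delta_l=\|\bar x_l-\bar x\|>0$. Applying (2.4) at $\bar z_l$, choose $z_l\in Z$ such that $\|z_l-\bar z_l\|$, $\|\Theta(z_l)\|$ and $\sigma(z_l)$ are at most $\delta_l^{\,l}$. Then $\|x_l-\bar x\|/\delta_l\to1$, and so $R(r)$ fails at $\bar z$ for every $r$. In particular, $\pi\in\mathcal B_{n+k}$.

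By Lemma 3.1 and (S2), the part of $W$ lying over games with infinite fibers has dimension at most $(D_d-n-k-1)+n=D_d-k-1$. ∎

We are now in a position to prove the main result.

**Theorem 3.2** *Let $f_j(x,t)$ and $g(x,t)$ depend on a parameter $t\in\mathbb R^k$, $k\ge0$, with $g_I(\cdot,t)$ affine. Assume that their derivatives with respect to $x$ of orders $0,\ldots,k+2$ exist and are locally Lipschitz-continuous in $(x,t)$. Let $d\ge3k+2$. For $\pi=(P,Q)\in\Pi_d$, consider the family of games with objectives $f_j(\cdot,t)+P_j$ and constraint functions $g_I(\cdot,t)$ and $g_i(\cdot,t)+Q_i$, $i\in J$.*

*Then, for Lebesgue almost every $\pi$, the game corresponding to every $t\in\mathbb R^k$ satisfies*

$$
\sum_{\bar x\in\mathbb R^n}{\rm ord}(\bar x)\le k. \tag{3.4}
$$

*In particular, each of these games satisfies (3.1) near every solution of its KKT system. It satisfies (1.3) at every solution whose primal part lies outside a set of at most $k$ points.*

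**Proof.** Suppose that (3.4) fails for some $\pi$ and $t$. Then there are $r\le k+1$ distinct points $x_1,\ldots,x_r$ and positive integers $k_1,\ldots,k_r$ such that

$$
k_1+\cdots+k_r=k+1,\qquad{\rm ord}(x_i)>k_i-1\quad\forall\,i .
$$

There are finitely many choices of $(r,k_1,\ldots,k_r)$, so we may fix one.

Let $\pi_i$ and $\gamma_i(x_i,t)$ be the Taylor polynomials of order $k_i+1$ at $x_i$ of $\pi$ and of the unperturbed data, respectively. Let $b(t)$ be the coefficient vector of $g_I(\cdot,t)$. By Lemma 3.2,

$$
(x_i,\ \pi_i+\gamma_i(x_i,t))\in W_{k_i-1}(b(t)).
$$

By (S2), this pair equals $\psi_i(b(t),v_i)$, where $\psi_i$ belongs to a finite list of $C^1$ mappings, $v_i\in(0,1)^{e_i}$, and $e_i\le D_{k_i+1}-k_i$. Fix the mappings $\psi_i$ as well. Each of them is locally Lipschitz-continuous on its domain, and so are $b$ and $\gamma_i$. Thus the $x_i$ and $\pi_i$ are locally Lipschitz-continuous functions of $(t,v_1,\ldots,v_r)$, defined on a subset of $\mathbb R^{k+e_1+\cdots+e_r}$.

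For distinct $x_1,\ldots,x_r$, the linear mapping $\pi\mapsto(\pi_1,\ldots,\pi_r)$ is onto. Indeed, for $l\ne i$ choose an affine function $\lambda_l$ that vanishes at $x_l$ but not at $x_i$. The product $\prod_{l\ne i}\lambda_l^{k_l+2}$, multiplied by a suitable polynomial of degree at most $k_i+1$, has any prescribed Taylor polynomial of order $k_i+1$ at $x_i$. Its Taylor polynomials of orders $k_l+1$ at the other points are zero. Its degree is at most

$$
\sum_{l=1}^r(k_l+2)-1=k+2r\le3k+2\le d .
$$

It follows that, locally in $(x_1,\ldots,x_r)$, the tuple $\pi$ is a smooth function of the $x_i$, the $\pi_i$, and $D_d-\sum_iD_{k_i+1}$ of its own coefficients. The exceptional $\pi$ are therefore covered by countably many Lipschitzian images of subsets of Euclidean spaces of dimension at most

$$
k+\sum_{i=1}^r(D_{k_i+1}-k_i)+D_d-\sum_{i=1}^rD_{k_i+1}=D_d-1 .
$$

Such a set has measure zero in $\Pi_d$. The last two assertions follow from (3.4) and Theorem 3.1. ∎

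**Remark 3.2** If only ${\rm ord}(\bar x)\le k$ for all $\bar x$ is required, the proof needs just $r=1$, and $d\ge k+2$ suffices. When all constraints are affine, we may take $J=\emptyset$, so that only the objectives are perturbed. Constraints imposed on only some of the players are covered by deleting the other players' multipliers, with no change in the proofs.

The constant and the neighborhood in (3.1) depend on $t$ and on the solution. Also, the perturbations need not preserve convexity, which the theorem does not use.

The next example shows that the exponent in Theorem 3.2 is optimal.

**Example 3.1** Let $k\ge1$. Two players with scalar variables $x_1$ and $x_2$ share the constraint $g(x)=x_1+x_2\le0$, and

$$
f_1=\frac{(x_1+x_2)^2}{2}+\frac{x_1^{k+2}}{k+2}+\sum_{r=1}^kt_r\frac{x_1^r}{r},\qquad f_2=x_2^2-x_2 .
$$

At $(x,t)=0$, the Jacobian of the pseudo-gradient $(\partial f_1/\partial x_1,\partial f_2/\partial x_2)$ is $\begin{pmatrix}1&1\\0&2\end{pmatrix}$, which is positive definite. So the games are strongly monotone near this point.

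Add any small $\pi\in\Pi_d$, perturbing $g$ or not, and keep the same notation for the data. Near the origin, both partial derivatives of $g$ are positive, and $\{g=0\}$ is a smooth curve $x_2=\chi(x_1)$. Put

$$
\phi(\omega,t)=\frac{\partial f_1}{\partial x_1}(\omega,\chi(\omega),t).
$$

For $\pi=0$, we have $\phi=\omega^{k+1}+\sum_{r=1}^kt_r\omega^{r-1}$. The system $\phi=\partial_\omega\phi=\cdots=\partial_\omega^k\phi=0$ in the unknowns $(t,\omega)$ then has the solution $(0,0)$, with nonsingular Jacobian. By the implicit function theorem, for every small $\pi$ there is $(\bar t,\bar\omega)$ near zero such that

$$
\phi(\omega,\bar t)=c(\omega-\bar\omega)^{k+1}(1+o(1)),\qquad c>0 .
$$

In the game with $t=\bar t$, let $u(\omega)=(\omega,\chi(\omega),0,\mu^2(\omega))$, where $\mu^2(\omega)\approx1$ solves the second player's stationarity equation. Then $\Phi(u(\omega))=(\phi(\omega,\bar t),0,0,0)$, and $\bar u=u(\bar\omega)$ is a solution.

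Any solution near $\bar u$ has $\mu^2>0$, and hence lies on the curve. It satisfies $\phi(x_1,\bar t)=-\mu^1\,\partial g/\partial x_1\le0$, and therefore $x_1\le\bar\omega$. Thus, as $\omega\downarrow\bar\omega$,

$$
{\rm dist}(u(\omega),\bar U)\ge\omega-\bar\omega,\qquad\|\Phi(u(\omega))\|=O((\omega-\bar\omega)^{k+1}).
$$

No exponent larger than $1/(k+1)$ is valid at $\bar u$, and this happens for all $\pi$ in a neighborhood of zero. In particular, for $k=1$, no condition implying (1.3) can hold throughout these one-parameter families.

## 4 Newton-type methods

The LP-Newton method analyzed in [14] uses linear models of the equations, and its analysis rests on Lipschitzian error bounds. With exponent $1/(k+1)$, superlinear convergence can be recovered by using models of higher order, as in tensor methods [20]. The proof follows the usual pattern for the Levenberg–Marquardt method [23].

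Fix an integer $p\ge1$ and any $M>0$. Let $\Theta_p(z^l;\cdot)$ be the Taylor polynomial of order $p$ of $\Theta$ at the iterate $z^l\in Z$. The next iterate $z^{l+1}$ is any global solution of

$$
\text{minimize}\quad\|\Theta_p(z^l;z)\|+M\|z-z^l\|^{p+1}\quad\text{subject to}\quad z\in Z. \tag{4.1}
$$

A solution exists, since the objective is coercive and $Z$ is closed. For $p=1$, (4.1) splits into finitely many convex problems. For $p>1$, it is in general nonconvex on each polyhedron forming $Z$, and we make no claim about the cost of solving it.

**Theorem 4.1** *Let $R(k)$ hold at a solution $\bar z$, and let $p\ge k+1$. Assume that the $f_j$ and $g$ have Lipschitz-continuous derivatives of order $p+1$ near $\bar x$.*

*Then, for any $z^0\in Z$ close enough to $\bar z$, every sequence generated by (4.1) converges to some $z^*\in S$, and*

$$
\|z^{l+1}-z^*\|=O\big(\|z^l-z^*\|^{(p+1)/(k+1)}\big).
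$$

*If $x^*\ne\bar x$, the exponent can be replaced by $p+1$.*

**Proof.** There is $L>0$ such that $\|\Theta(z)-\Theta_p(z';z)\|\le L\|z-z'\|^{p+1}$ for $z$ and $z'$ near $\bar z$. Let $z^l$ be near $\bar z$, and put $d_l={\rm dist}(z^l,S)$. Testing (4.1) with a solution nearest to $z^l$ shows that its optimal value is at most $(L+M)d_l^{p+1}$. With $K=(1+L/M)^{1/(p+1)}$, we obtain

$$
\|z^{l+1}-z^l\|\le Kd_l,\qquad\|\Theta(z^{l+1})\|\le(L+M+LK^{p+1})\,d_l^{p+1}. \tag{4.2}
$$

By Lemma 2.1, $d_{l+1}=O(d_l^{(p+1)/(k+1)})$. The exponent exceeds one, so $d_{l+1}\le d_l/2$ in a small neighborhood of $\bar z$.

By induction, the total length of the steps is at most $2Kd_0$, and the iterates stay in this neighborhood if $z^0$ is close enough to $\bar z$. Hence they converge to some $z^*\in S$, with $d_l\le\|z^l-z^*\|\le2Kd_l$. This proves the first estimate.

If $x^*\ne\bar x$, then $\|x_{l}-\bar x\|$ is eventually bounded away from zero, where $x_l$ is the primal part of $z^l$. The second bound in (2.5), together with (4.2), then gives $d_{l+1}=O(d_l^{p+1})$. ∎

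**Remark 4.1** For $p=k+1$, the smoothness required here follows from that assumed in Theorem 3.2. Thus, for almost every perturbation in that theorem, (4.1) converges locally with order at least $(k+2)/(k+1)$ near every KKT point of every game of the family. Neither the active constraints nor the type of degeneracy need to be identified. If the derivatives of order $2k+2$ are locally Lipschitz-continuous, the choice $p=2k+1$ gives quadratic convergence.
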